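# A Short Proof of the Error Bound for Hybrid Two-level MCMC with Deep Learning Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior means in Bayesian inverse problems are expensive to compute when every sample requires the solution of a partial differential equation. A Deep Learning (DL) surrogate lowers this cost but introduces a bias. Yang, Adie, See, Gualandi and Mengaldo correct the bias with a short Markov Chain Monte Carlo (MCMC) run based on a numerical solver. For solver error $O(2^{-L})$ and surrogate error $O(2^{-L+\epsilon})$, their main theorem gives accuracy $O(2^{-L})$ from $O(2^{2L})$ surrogate samples and $O((1+2^\epsilon)^2)$ numerical samples. We give a short, self-contained proof. Centring the quantity of interest at the output of the surrogate chain turns the whole correction into a single average of a small function. The resulting bound holds in root mean square. For the Metropolis–Hastings sampler with prior proposals, its constant is explicit and independent of $L$, $\epsilon$ and the initial states. A two-variable form of the argument treats Gaussian priors.

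**Keywords:** Markov Chain Monte Carlo, Surrogate Models, Bayesian Inverse Problems

## 1. Introduction

In an inverse problem, one infers parameters $z$ from noisy data
$$y=\mathcal G(z)+\eta ,$$
where the forward map $\mathcal G$ usually involves a partial differential equation. The Bayesian formulation [2] gives a posterior distribution for $z$, and a common task is to compute the posterior mean of a Quantity of Interest (QoI) $Q(z)$. Plain MCMC needs one forward solve per sample, which is often too costly.

Cheap approximations of $\mathcal G$ are used in two main ways. Delayed acceptance methods [3] use them to screen proposals. Multilevel methods [4, 5, 6] compute a cheap estimate and correct it with a few accurate samples. The hybrid estimator of Yang et al. [1] is of the second kind. It is a two-level form of the estimator of Hoang, Schwab and Stuart [5], with a DL surrogate as the coarse model.

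The main result of [1] is its Theorem 2.2, the error bound for a uniform prior. Its proof follows the pattern of [5]. It expands a difference of normalization constants, controls the discretization bias through the Hellinger distance, and splits the error of a product of two sample averages. A mean square estimate for Markov chains, quoted from the literature, is applied four times.

In this work, we write the estimator as
$$c+\text{sample average of }(1-w)(Q-c),$$
where $c$ is the output of the surrogate chain and $w$ is the ratio of the two likelihoods. This has three consequences.

- No product of averages has to be estimated. The sampling estimate, which we prove, is applied once to each chain.
- One change of measure handles both the correction and the bias. The Hellinger distance and the expansion of normalization constants are not needed.
- The bound is uniform in $\epsilon$. The proof in [1] leaves a mean square term of order $M_{\rm DL}^{-1}(1+2^\epsilon)^2\,2^{-2L}$, which is $O(2^{-2L})$ only while $\epsilon-L$ is bounded above. That term does not arise here.

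The tools are classical. Centring is the usual device for analysing ratio estimators. The closest instance we know is due to Beskos, Jasra, Law, Tempone and Zhou [7, Eq. (10)], whose error identity for a self-normalized sequential Monte Carlo increment also centres the QoI at an empirical estimate. Bias bounds that avoid the Hellinger distance appear in [7, Proposition 4.2] and [8, Theorem 8]. The sampling estimate is [5, Proposition 5], and we prove it by the standard minorization of the independence sampler [9]. Our contribution is the reduction of the hybrid estimator to these elementary steps.

Section 2 gives the setup (Section 2.1), the forward approximations (Section 2.2) and the proof (Section 2.3). Section 3 concludes. Appendix A, which the main proof does not use, treats Gaussian priors.

## 2. A short approach to the error analysis

### 2.1. Bayesian inverse problem setup

Let $\gamma$ be the uniform prior on $U=[-1,1]^n$. Let $\eta\sim\mathcal N(0,\Sigma)$, and put $|x|_\Sigma=|\Sigma^{-1/2}x|$. All functions are assumed measurable. We write $\rho f$ or $\rho[f]$ for $\int f\,d\rho$.

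**Assumption 2.1.** *The map $\mathcal G:U\to\mathbb R^k$ is continuous, hence bounded, and $Q:U\to\mathbb R$ is bounded.*

The potential, likelihood, normalization constant and posterior are
$$\Phi=\tfrac12|y-\mathcal G|_\Sigma^2,\qquad \ell=e^{-\Phi}\in(0,1],\qquad N=\gamma[\ell],\qquad d\pi=\frac{\ell}{N}\,d\gamma .\tag{1}$$
The goal is to estimate $\pi Q$.

### 2.2. Approximation of the forward problem

Let $\mathcal G^{\rm num}$ be the numerical forward map at level $L\ge0$, and let $\mathcal G^{\rm DL}$ be the surrogate. Put
$$h=2^{-L},\qquad \delta=(1+2^\epsilon)h .$$

**Assumption 2.2.** *There is a constant $A$ such that, everywhere on $U$,*
$$|\mathcal G^{\rm num}-\mathcal G|_\Sigma\le Ah,\qquad |\mathcal G^{\rm DL}-\mathcal G|_\Sigma\le A\,2^\epsilon h .$$

These are Assumptions 2.2 and 2.3 of [1], after applying the bounded linear observation functionals.

Define $\Phi^{\rm num},\ell^{\rm num},N^{\rm num}$ and $\Phi^{\rm DL},\ell^{\rm DL},N^{\rm DL}$ as in (1). Denote the numerical posterior by $\mu$ and the surrogate posterior by $\nu$. In [1], the measures $\pi,\mu,\nu$ are called $\gamma^y,\gamma^{\rm num},\gamma^{\rm DL}$. Set
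$$v=\frac{\ell}{\ell^{\rm num}},\qquad w=\frac{\ell^{\rm DL}}{\ell^{\rm num}},\qquad \kappa=\exp\Big(\tfrac12\big(\sup_U|y-\mathcal G|_\Sigma+A\big)^2\Big).$$
Then $\ell^{\rm num}\ge1/\kappa$, and so $N^{\rm num}\ge1/\kappa$. Since $t\mapsto e^{-t^2/2}$ is 1-Lipschitz, two likelihoods differ by at most the $|\cdot|_\Sigma$-distance between their forward maps. Therefore
$$|1-v|\le\kappa Ah,\qquad |1-w|\le\kappa A\delta,\qquad \mu[w]=\frac{N^{\rm DL}}{N^{\rm num}}\le\kappa N^{\rm DL}.\tag{2}$$

### 2.3. Hybrid two-level MCMC with uniform prior

Run two independent chains: a correction chain of length $M_{\rm num}$ with target $\mu$, and a base chain of length $M_{\rm DL}$ with target $\nu$. Let $\hat\mu$ and $\hat\nu$ be their empirical measures. The estimator of [1] is
$$\mathbf E^{\rm hybrid}[Q]=\hat\mu[(1-w)Q]+\hat\mu[w-1]\,\hat\nu Q+\hat\nu Q .$$
Equivalently,
$$\mathbf E^{\rm hybrid}[Q]=c+\hat\mu f_c,\qquad\text{where } c=\hat\nu Q,\quad f_c=(1-w)(Q-c).\tag{3}$$

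**Theorem 2.1.** *The estimator error is*
$$\mathbf E^{\rm hybrid}[Q]-\pi Q=\mu[(1-v)(Q-\pi Q)]+(\hat\mu-\mu)f_c+\mu[w]\,(\hat\nu-\nu)Q .\tag{4}$$

*Proof.* The measures $v\,d\mu$ and $w\,d\mu$ are multiples of $\pi$ and $\nu$. Hence $\mu[v(Q-\pi Q)]=\mu[w(Q-\nu Q)]=0$, and
$$
\begin{aligned}
c+\mu f_c-\pi Q&=\mu[Q-\pi Q]-\mu[w(Q-c)]\\
&=\mu[(1-v)(Q-\pi Q)]+\mu[w]\,(c-\nu Q).
\end{aligned}
$$
Add $(\hat\mu-\mu)f_c$ to both sides. ∎

Let $\mathcal E$ denote expectation over the chains, and put $\|X\|=(\mathcal E|X|^2)^{1/2}$. Consider a chain $X_1,\dots,X_M$ with target $\rho$ and empirical measure $\hat\rho$. We say that it has *sampling constant* $K$ if
$$\|(\hat\rho-\rho)f\|\le K\|f\|_\infty M^{-1/2}\qquad\text{for all bounded }f.\tag{5}$$

Apart from independence, (5) is the only property of the chains used in [1]. Some such property is necessary, since chains that never move cannot estimate $\pi Q$. We prove the error bound for all chains satisfying (5). We also prove (5) for the sampler used in [1], namely Metropolis–Hastings with proposals drawn from the prior, known as the *independence sampler*.

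**Proposition 2.1.** *Let $0<\ell_*\le1$, $N_*=\gamma[\ell_*]$ and $d\rho=\ell_*\,d\gamma/N_*$. For every initial law, the independence sampler for $\rho$ has sampling constant $\sqrt{8/N_*}$.*

*Proof.* Let $P$ be the transition kernel. It preserves $\rho$ by detailed balance. From a state $z$, a proposal $z'\sim\gamma$ is accepted with probability $\min\{1,\ell_*(z')/\ell_*(z)\}\ge\ell_*(z')$. Thus
$$R(z,\cdot)=P(z,\cdot)-N_*\rho$$
is a nonnegative kernel of mass $1-N_*$.

Let $g=f-\rho f$. The kernels $P$ and $R$ agree on functions of $\rho$-mean zero, and $P$ preserves this class. So $P^jg=R^jg$, and the Markov property gives
$$|\mathcal E[g(X_i)g(X_{i+j})]|=|\mathcal E[g(X_i)\,R^jg(X_i)]|\le4(1-N_*)^j\|f\|_\infty^2 .$$
Summing over all pairs of indices yields
$$\|\hat\rho g\|^2\le\frac2M\sum_{j\ge0}4(1-N_*)^j\|f\|_\infty^2=\frac{8\|f\|_\infty^2}{N_*M}.\qquad∎$$

We can now prove [1, Theorem 2.2].

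**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold. For any $C_{\rm num},C_{\rm DL}>0$, take*
$$M_{\rm num}\ge C_{\rm num}(1+2^\epsilon)^2,\qquad M_{\rm DL}\ge C_{\rm DL}\,2^{2L}.$$
*If the chains have sampling constants $K_{\rm num}$ and $K_{\rm DL}$, then*
$$\mathcal E\big|\pi Q-\mathbf E^{\rm hybrid}[Q]\big|\le\big\|\pi Q-\mathbf E^{\rm hybrid}[Q]\big\|\le C_{\rm hybrid}\,2^{-L},\tag{6}$$
*where*
$$C_{\rm hybrid}=\kappa\|Q\|_\infty\Big(2A+\frac{2AK_{\rm num}}{\sqrt{C_{\rm num}}}+\frac{K_{\rm DL}}{\sqrt{C_{\rm DL}}}\Big).\tag{7}$$
*For independence samplers with arbitrary initial laws, (6) holds for every $L\ge 0$ and every $\epsilon$ with*
$$C_{\rm hybrid}=\kappa\|Q\|_\infty\Big(2A+2A\sqrt{8\kappa/C_{\rm num}}+\sqrt{8/C_{\rm DL}}\Big).\tag{8}$$

*Proof.* By scaling, assume $\|Q\|_\infty=1$. Then $|Q-\pi Q|\le2$ and $|Q-c|\le2$. Conditionally on the base chain, $f_c$ is a fixed function bounded by $2\kappa A\delta$, and the law of the correction chain is unchanged. By (2) and (5), the three terms of (4) therefore give
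$$\big\|\mathbf E^{\rm hybrid}[Q]-\pi Q\big\|\le2\kappa Ah+\frac{2\kappa A\delta\,K_{\rm num}}{\sqrt{M_{\rm num}}}+\frac{\kappa N^{\rm DL}K_{\rm DL}}{\sqrt{M_{\rm DL}}}.\tag{9}$$
Inserting the sample sizes and $N^{\rm DL}\le1$ gives (7). For independence samplers, Proposition 2.1 gives $K_{\rm num}\le\sqrt{8\kappa}$ and $N^{\rm DL}K_{\rm DL}=\sqrt{8N^{\rm DL}}\le\sqrt8$. Inserting these in (9) gives (8). ∎

**Remark 2.1.** A poor surrogate can make $N^{\rm DL}$ small and the base chain slow to mix. In (4), however, the error of that chain is multiplied by $N^{\rm DL}/N^{\rm num}$. This is why (8) needs no restriction on $\epsilon$.

**Remark 2.2.** The summation in Proposition 2.1 applies to every uniformly ergodic chain. If $\|P^jf-\rho f\|_\infty\le t_j\|f\|_\infty$ for all bounded $f$, it gives (5) with $K^2=4\sum_{j\ge0}t_j$.

## 3. Conclusion

The error bound for hybrid two-level MCMC follows from the identity (4), the Lipschitz continuity of the Gaussian function, and a geometric series. The estimator, assumptions and sample sizes are those of [1]. The argument uses the prior only through the boundedness of $\mathcal G$ and $Q$ and the uniform error bounds. It therefore applies unchanged to any prior, in finite or infinite dimension, for which these hold. The constants are explicit, but $\kappa$ is large when the noise is small, so they should not be read as a practical rule for choosing sample sizes.

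## Appendix A. Hybrid two-level MCMC with Gaussian prior

The appendix of [1] states the analogous bound for a Gaussian prior, with an outline of the proof. We give a full proof, making explicit the integrability and sampling hypotheses that are left implicit there. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and let $\|\cdot\|_\gamma$ be the norm of $L^2(\gamma)$. The following replaces Assumptions 2.1 and 2.2.

**Assumption A.1.** *There are $\beta>0$ and a function $W\ge1$, both independent of $L$ and $\epsilon$, such that $W,WQ\in L^2(\gamma)$ and*
$$|\mathcal G^{\rm num}-\mathcal G|_\Sigma\le Wh,\qquad|\Phi^{\rm num}-\Phi^{\rm DL}|\le W\delta,\qquad N^{\rm num},N^{\rm DL}\ge\beta .$$

In the log-normal setting of [1], the two forward errors are at most $Bh$ and $B\,2^\epsilon h$, where $B\ge1$ grows at most exponentially in $|z|$. If also $|Q|\le B$, $|y-\mathcal G|_\Sigma\le B$ and $\epsilon\le L$, then both approximate residuals are at most $2B$. Assumption A.1 then holds with $W=2B^2$ and $\beta=\gamma[e^{-2B^2}]$.

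The estimator uses the switching construction of [10]. Let $\hat\mu$ and $\hat\nu$ come from independent chains of length $M_{\rm num}$ with targets $\mu$ and $\nu$. Let $\tilde\nu$ come from a base chain of length $M_{\rm DL}$ with target $\nu$. Put $a=\min(1,w)$ and $b=\min(1,1/w)$. The eight functions $A_1,\dots,A_8$ of [1] combine to give
$$
\begin{aligned}
\mathbf E^{\rm hybrid}[Q]={}&\hat\mu[(1-a)Q]+\hat\mu[a-1]\,\hat\nu[bQ]\\
&+\hat\nu[(b-1)Q]+\hat\nu[1-b]\,\hat\mu[aQ]+\tilde\nu Q .
\end{aligned}
$$
Expanding the products gives the analogue of (3):
$$\mathbf E^{\rm hybrid}[Q]=\tilde\nu Q+(\hat\mu\otimes\hat\nu)F,\qquad F(z,z')=\big(1-a(z)b(z')\big)\big(Q(z)-Q(z')\big).\tag{A.1}$$

In place of (5) we use
$$\|(\hat\rho-\rho)f\|\le K\|f\|_\gamma M^{-1/2}\qquad\text{for all }f\in L^2(\gamma).\tag{A.2}$$
The next proof adapts the Cauchy–Schwarz argument of [11, Section 5].

**Proposition A.1.** *The sampler of Proposition 2.1, started from $\gamma$ or from $\rho$, satisfies (A.2) with $K=4N_*^{-3/2}$.*

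*Proof.* The rejection probability is at most $1-N_*$, so $\lambda P\le\gamma+(1-N_*)\lambda$ for every probability measure $\lambda$. By induction, every $X_i$ has law at most $\gamma/N_*$. Since $|\rho f|\le N_*^{-1/2}\|f\|_\gamma$, the function $g=f-\rho f$ satisfies
$$\|g(X_i)\|\le s:=2\|f\|_\gamma/N_* .$$
By Cauchy–Schwarz, $(P^jg)^2=(R^jg)^2\le(1-N_*)^jP^j(g^2)$. Hence
$$|\mathcal E[g(X_i)g(X_{i+j})]|\le(1-N_*)^{j/2}s^2 .$$
Sum over pairs of indices, using $\sum_{j\in\mathbb Z}(1-N_*)^{|j|/2}\le4/N_*$. ∎

**Theorem A.1.** *Let Assumption A.1 hold, and let the three chains satisfy (A.2) with a common constant $K$. For the samplers of Proposition A.1 one may take $K=4\beta^{-3/2}$. With the sample sizes of Theorem 2.2,*
$$\big\|\pi Q-\mathbf E^{\rm hybrid}[Q]\big\|\le C_{\rm hybrid}\,2^{-L},$$
*where $C_{\rm hybrid}$ depends only on $\pi,Q,W,\beta,K,C_{\rm num}$ and $C_{\rm DL}$.*

*Proof.* Both $a\,d\mu$ and $b\,d\nu$ are multiples of $\min(\ell^{\rm num},\ell^{\rm DL})\,d\gamma$, as in Bennett's acceptance ratio method [12]. By antisymmetry, $a(z)b(z')(Q(z)-Q(z'))$ therefore has mean zero under $\mu\otimes\nu$. Thus $(\mu\otimes\nu)F=\mu Q-\nu Q$, and
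$$\mathbf E^{\rm hybrid}[Q]-\pi Q=(\mu-\pi)Q+(\tilde\nu-\nu)Q+\big((\hat\mu-\mu)\otimes\hat\nu+\mu\otimes(\hat\nu-\nu)\big)F .$$

As in Theorem 2.1, the first term equals $\mu[(1-v)(Q-\pi Q)]$. Its absolute value is at most $h\,\gamma[W|Q-\pi Q|]/\beta$. The second term has norm at most $K\|Q\|_\gamma M_{\rm DL}^{-1/2}$.

For the third term, $1-e^{-t}\le t$ gives
$$0\le1-a(z)b(z')\le\delta\,\big(W(z)+W(z')\big),$$
so $\|F\|_{\gamma\otimes\gamma}\le2\delta\,(\|WQ\|_\gamma+\|W\|_\gamma\|Q\|_\gamma)$. Suppose $S$ and $T$ are independent random signed measures with $\|Sf\|\le s\|f\|_\gamma$ and $\|Tf\|\le t\|f\|_\gamma$ for all $f\in L^2(\gamma)$. Conditioning on $T$ and using Fubini's theorem gives
$$\|(S\otimes T)F\|^2\le s^2\int\|T[F(z,\cdot)]\|^2\,d\gamma(z)\le s^2t^2\|F\|_{\gamma\otimes\gamma}^2 .$$
Admissible constants are $KM_{\rm num}^{-1/2}$ for $\hat\mu-\mu$ and $\hat\nu-\nu$, $\beta^{-1/2}$ for $\mu$, and $K+\beta^{-1/2}$ for $\hat\nu$. The third term therefore has norm at most
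$$2K\big(K+2\beta^{-1/2}\big)\big(\|WQ\|_\gamma+\|W\|_\gamma\|Q\|_\gamma\big)\,\delta\,M_{\rm num}^{-1/2}.$$
With the stated sample sizes, each of the three bounds is at most a constant times $2^{-L}$. ∎
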